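# Non-Convex Newton Without Hessian Modification: The Optimal Number of Shifted Linear Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many shifted Hessian systems must be solved to find an approximate second-order stationary point of a high-dimensional non-convex function. First, we show that the regularized Newton direction from convex optimization needs no modification when the Hessian is indefinite. With an explicit step-size in $(0,1]$, it finds a gradient of norm $\epsilon$ in the optimal $\mathcal O(\epsilon^{-3/2})$ iterations. Each iteration uses one inexact linear solve, with no eigenvalue computation, definiteness test, or bound on the Hessian. Second, we show that also excluding curvature below $-\gamma$ in dimension $n$ takes $\Theta(\epsilon^{-3/2}+\gamma^{-3}\log n)$ solves. The lower bound covers all randomized methods with exact solves and adaptive complex shifts, and hence every quadrature implementation of saddle-free Newton. It rests on a new lower bound for shift-and-invert eigenvalue algorithms. Finally, we show that updates given by positive quadrature rules cannot attain the optimal bound.

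# 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

where $f$ is bounded below, has an $M$-Lipschitz Hessian, and need not be convex. Write $g=\nabla f$ and $H=\nabla^2 f$.

Regularized Saddle-Free Newton (R-SFN) [Simpson and Becker, 2023] replaces $H$ by $(H^2+\lambda^2I)^{1/2}$. It inverts this matrix by a quadrature rule with positive weights, solving one shifted linear system per node. Its authors ask for a global non-convex rate, an analysis of solver error, and the best quadrature rule. A more basic question lies behind these: *how many shifted systems does non-convex optimization require, however they are chosen and combined?*

We answer this question. The optimal method uses no quadrature and does not make the matrix positive definite. Its update is

$$x_{(k+1)}=x_{(k)}-\eta_{(k)}d_{(k)},\qquad \big(H_{(k)}+\lambda_{(k)}I\big)d_{(k)}\approx g_{(k)},\qquad \lambda_{(k)}=\sqrt{\sigma\|g_{(k)}\|} \tag{2}$$

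where $\sigma$ is a multiple of $M$ and, dropping the iteration count,

$$\eta=\begin{cases}3\|g\|/(\lambda\|d\|)&\text{if }\lambda\|d\|>3\|g\|,\\ 1/2&\text{if }\|g+\lambda d\|<\|g\|/3,\\ 1&\text{otherwise.}\end{cases} \tag{3}$$

Let $\Delta$ bound the initial optimality gap, and let $\epsilon\le\gamma^2/M$. Our main result, Theorem 6, is that in high dimension the number of solves needed to reach $\|g\|\le\epsilon$ and $H\succeq-\gamma I$ is

$$\Theta\left(\frac{\Delta\sqrt M}{\epsilon^{3/2}}+\frac{\Delta M^2}{\gamma^3}\log n\right). \tag{4}$$

Cubic Newton, which sees the whole Hessian, has the same bound without the logarithm. A black-box solver is therefore as good as the whole Hessian for finding critical points, and provably weaker for avoiding saddles.

Section 3 proves the lower bound. Section 4 analyzes eq. (2), adds a saddle escape step, and gives the convex and local rates. Section 5 treats quadrature rules and a line search for unknown smoothness.

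## 1.1 A Motivating Example

Suppose $f(x)=-x^2/2$ on a large interval. A unit step in eq. (2) gives

$$x_{(k+1)}=\frac{\lambda}{\lambda-1}\,x_{(k)}.$$

For $\lambda<1$ the direction points uphill, which is the usual reason for modifying the Hessian. Yet only two values of $\lambda$ stop all progress. At $\lambda=1$ the step is infinite, and at $\lambda=1/2$ the iterates alternate between $\pm x$. Every other value lowers either $f$ or $|f'|$.

The first two cases of eq. (3) treat these two failures. We will see that nothing else can go wrong in any dimension, once progress is measured by

$$F_\sigma(x)=f(x)+\frac{\|g(x)\|^{3/2}}{3\sqrt\sigma}. \tag{5}$$

## 1.2 Related Work

With $\eta=1$, eq. (2) is the convex method of [Mishchenko, 2023] and [Doikov and Nesterov, 2023]. For non-convex problems, the rate $\epsilon^{-3/2}$ is due to [Nesterov and Polyak, 2006], and [Carmon et al., 2020] proved it optimal. Faster rates need more smoothness, as in [He and Zhang, 2026].

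Non-convex extensions of regularized Newton obtain additional curvature information. [Ueda and Yamashita, 2010] shift by the smallest eigenvalue, and [Gratton et al., 2023] take eigenvector steps. [Royer et al., 2020] and [Zhou et al., 2025] reach the optimal rate by monitoring conjugate gradients for negative curvature. Saddle-free methods alter the spectrum [Dauphin et al., 2014], [Paternain et al., 2019].

Closer in cost to eq. (2), [Birgin and Martínez, 2019] use one factorization per iteration but work with its factors. [Bergou et al., 2018] follow the Newton direction under an angle condition. [Chiang and Zavala, 2016] avoid inertia computations by solving again until a curvature test passes. To our knowledge, eq. (2) is the first method shown to reach the optimal rate with one black-box solve per iteration.

| Method | Use of the Hessian | Non-convex iteration bound |
|---|---|---|
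| Regularized Newton | One solve | Convex only |
| Cubic Newton | Cubic sub-problem | $\epsilon^{-3/2}$ |
| Gratton et al. | Solves and eigenvectors | $\epsilon^{-3/2}\log(1/\epsilon)$ |
| Royer et al.; Zhou et al. | CG with curvature detection | $\epsilon^{-3/2}$ |
| R-SFN | One solve per quadrature node | None in [Simpson and Becker, 2023] |
| Equation (2) | One inexact solve | $\epsilon^{-3/2}$ |

Table 1: Newton variants

For matrix-vector products, [Simchowitz et al., 2017] proved that finding negative curvature takes $\Omega(\log n)$ queries. That result does not cover solves, since one solve with a shift near a hidden eigenvalue reveals its eigenvector. Our proof borrows the reduction to block Krylov spaces and the Wishart comparison of [Chewi et al., 2023]. The new step shows that adaptive shifts cannot locate the eigenvalue. We link hard matrices by a chain in the style of [Carmon et al., 2020] and [Arjevani et al., 2020].

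Lyapunov functions containing a gradient term, as in eq. (5), are familiar from Newton-like flows [Alvarez et al., 2002].

# 2 Preliminaries

Norms are Euclidean or spectral unless marked otherwise, and logarithms are natural.

**Assumption 1: Bounded Below**

The value $f_*=\inf f$ is finite, and $f(x_{(0)})-f_*\le\Delta$.

**Assumption 2: Lipschitz Hessian**

We have $\|H(x)-H(y)\|\le M\|x-y\|$ for all $x,y$.

Under assumption 2, with $g$ and $H$ evaluated at $x$,

$$f(x+s)\le f(x)+g^Ts+\tfrac12s^THs+\tfrac M6\|s\|^3,\qquad \|g(x+s)-g-Hs\|\le\tfrac M2\|s\|^2. \tag{6}$$

**Definition 1: Approximate Second-Order Stationary Point**

A point $x$ is $(\epsilon,\gamma)$-stationary if $\|g(x)\|\le\epsilon$ and $H(x)\succeq-\gamma I$.

We always take $0<\epsilon\le\gamma^2/M$, which includes the standard choice $\gamma=\sqrt{M\epsilon}$. Set

$$T_g=\Delta\sqrt M\,\epsilon^{-3/2},\qquad T_H=\Delta M^2\gamma^{-3}\le T_g.$$

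**Definition 2: Shifted-Solve Oracle**

A call specifies $x,b\in\mathbb R^n$ and $z\in\mathbb C$. It returns $f(x)$, $g(x)$, $H(x)b$, and either $(H(x)+zI)^{-1}b$ or a report that this matrix is singular.

A method may choose its calls and output by arbitrary measurable, randomized rules. One quadrature node of R-SFN costs one call, because

$$(H^2+s^2I)^{-1}b=-s^{-1}\operatorname{Im}\,(H+\mathrm isI)^{-1}b.$$

A Krylov implementation is also covered, at one call per Hessian-vector product.

# 3 The Cost of Saddle Avoidance

We first hide one direction of negative curvature from the oracle. We use the following published result.

**Theorem 1: Wishart Approximation [Jiang and Li, 2015], [Bubeck et al., 2016]**

Let $Y$ be an $N\times a$ standard Gaussian matrix. Let $G$ be a symmetric $a\times a$ matrix with independent centered Gaussian entries, of variance 2 on the diagonal and 1 above it. If $a^3/N\to0$, the total variation distance between $Y^TY$ and $NI+\sqrt N\,G$ tends to zero.

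For large $N$, define

$$q=\lfloor(\log N)/1400\rfloor,\qquad m=(6q+1)N+1,\qquad \mu_l=1+\frac{l}{6q}\quad(0\le l\le6q).$$

Let $\theta$ be uniform on $[1,2]$. Let $\Lambda$ be the $m\times m$ diagonal matrix with first entry $-\theta$, followed by each $\mu_l$ repeated $N$ times. Put $A=U^T\Lambda U$, where $U$ is an independent Haar orthogonal matrix.

**Theorem 2: Hidden Negative Curvature**

Suppose an algorithm makes $q$ adaptive queries $(z_j,b_j)\in\mathbb C\times\mathbb R^m$. Each returns $Ab_j$, and either $(A+z_jI)^{-1}b_j$ or a report of singularity. If $N$ exceeds an absolute constant, then with probability at least $9/10$,

$$b_j^TAb_j\ge0\quad\text{and}\quad z_j\ne\theta\qquad\text{for all }j\le q.$$

**Proof**

We may assume that no $z_j$ equals any $-\mu_l$, since those shifts are known to be singular. Define, for real $t$,

$$Q_j(t)=\prod_{i\le j}|t+z_i|^2,\qquad \Gamma_j=\prod_{i\le j}\left(1+\frac4{|z_i-\theta|}\right).$$

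We *cut off* the run just before processing the first query with $\Gamma_j>e^{80q}$. This includes any query with $z_j=\theta$. We will show that no negative curvature is found before a cut-off, and that a cut-off is unlikely.

*Step 1: Rational Krylov spaces.* Let $Z$ be an independent $m\times q$ standard Gaussian matrix with columns $\zeta_a$. Write $w^T$ for its first row, $Z_l$ for the rows belonging to $\mu_l$, and $S_l=Z_l^TZ_l$.

For a vector $r=(r_1,\dots,r_q)$ of real rational functions, put

$$[r]=\sum_a r_a(\Lambda)\zeta_a.$$

Let $\mathcal R_j$ consist of those $r$ for which each $Q_jr_a$ is a polynomial of degree at most $3j$. These spaces increase with $j$ and contain the constants. If $r\in\mathcal R_{j-1}$, then $\mathcal R_j$ contains $t\,r(t)$ and the real and imaginary parts of $r(t)/(t+z_j)$.

Let $L_l$ be the Lagrange polynomials of the nodes $\mu_l$, and set

$$c_l^{(j)}=L_l(-\theta)\,\frac{Q_j(\mu_l)^2}{Q_j(-\theta)^2}.$$

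For $r,r'\in\mathcal R_j$, the entries of $Q_j^2\,r\,r'^T$ are polynomials of degree at most $6q$. Interpolation is therefore exact:

$$r(-\theta)\,r'(-\theta)^T=\sum_l c_l^{(j)}\,r(\mu_l)\,r'(\mu_l)^T. \tag{7}$$

Consequently,

$$\langle[r],[r']\rangle=\sum_l r(\mu_l)^T\big(S_l+c_l^{(j)}ww^T\big)\,r'(\mu_l). \tag{8}$$

With $D=6q$, equal spacing of the nodes gives

$$|L_l(-\theta)|\le\frac{(4D)^D}{l!\,(D-l)!}\le(8e)^D.$$

Also $Q_j(\mu_l)/Q_j(-\theta)\le\Gamma_j^2$. Before a cut-off we therefore have

$$|c_l^{(j)}|\le(8e)^{6q}e^{320q}\le N^{1/4}. \tag{9}$$

*Step 2: These spaces contain no negative curvature.* We have $\mathbb E\|w\|^2=q$ and $\mathbb E\|S_l-NI\|_F^2\le2q^2N$. By Markov's inequality, with probability $1-o(1)$,

$$\|w\|^2\le N^{1/8}\qquad\text{and}\qquad S_l\succeq\tfrac N2I\ \text{ for all }l.$$

On this event, eqs. (7) and (9) give

$$[r]^T\Lambda[r]\ge\left(\tfrac N2-2N^{3/8}\right)\sum_l\|r(\mu_l)\|^2\ge0$$

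for every $r\in\mathcal R_j$ before a cut-off, however the shifts were chosen.

*Step 3: Every run takes place in these spaces.* We reveal $U$ only as needed. Suppose that adaptive applications of $U$ and $U^T$ have determined $U$ on a subspace $V$. By Haar invariance, its remaining part is conditionally a uniform isometry from $V^\perp$ to $(UV)^\perp$.

The following simulation thus has the correct law. It stores an orthonormal basis of $V$ and, for each basis vector $e$, a rational vector $r$ with $Ue=[r]$.

- If $b_j\notin V$, append its normalized component in $V^\perp$. Assign as its image the normalized component of the unused column $\zeta_j$ in $(UV)^\perp$. In either case we now have $Ub_j=[r]$ for a known $r\in\mathcal R_{j-1}$.
- The images of the answers are represented by $t\,r(t)$ and the real and imaginary parts of $r(t)/(t+z_j)$. Orthogonalize each in turn against $UV$. If a remainder is nonzero, normalize it and assign as its preimage a uniform unit vector in $V^\perp$. The answers now have known coordinates in $V$.

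By Step 2, with probability $1-o(1)$ all queries before a cut-off satisfy $b_j^TAb_j\ge0$.

Let $\omega$ collect the randomness of the algorithm and of the uniform preimages. Given $\omega$, the simulation is a deterministic procedure. Its only access to $(\theta,Z)$ is through adaptively requested inner products of the form (8).

*Step 4: A cut-off is unlikely.* Consider a *null run*, in which the same procedure receives eq. (8) with the terms $c_l^{(j)}ww^T$ deleted. In any modified run, the procedure halts if a normalization is impossible.

The shifts generated in the null run are independent of $\theta$. For every $z\in\mathbb C$,

$$\mathbb E_\theta\log\left(1+\frac4{|z-\theta|}\right)\le2\int_0^{1/2}\log(1+4/t)\,dt<4.$$

By Markov's inequality, the null run is cut off with probability at most $1/20$.

It remains to compare the two runs. The $S_l$ have the law of the diagonal blocks of one Wishart matrix of order $(6q+1)q$. By Theorem 1, at a cost of $o(1)$ in both runs, we may take

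$$X=\big((S_l-NI)/\sqrt{2N}\big)_l$$

to be standard Gaussian in the space of tuples of symmetric matrices with the Frobenius norm.

Fix $\theta$, $\omega$, and $w$ with $\|w\|^2\le N^{1/8}$. Up to known constants, the null run observes adaptive linear functionals of $X$. The true run observes the corresponding functionals of $X+h_j$, where

$$h_j=\big(c_l^{(j)}ww^T/\sqrt{2N}\big)_l,\qquad \|h_j\|^2\le(6q+1)N^{-1/4}.$$

Because the spaces $\mathcal R_j$ are nested, the single vector $h_j$ accounts for *all* observations through query $j$.

Orthonormalize the functionals as they arrive. A dependent functional gives no information, since its value is the same combination of earlier values in both runs. Given the past, a new functional $e_t$ yields a Gaussian of variance 1. Its mean is zero in the null run and $\langle e_t,h_j\rangle$ in the true run.

Apply Bessel's inequality to $h_j$ for the last processed query. It shows that the squared means sum to at most $(6q+1)N^{-1/4}$ on every path. By the chain rule, half this number bounds the relative entropy between the two stopped transcripts. Pinsker's inequality then makes their total variation distance $o(1)$.

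A cut-off is determined by the stopped transcript. Its true probability is thus at most $1/20+o(1)$. All error terms are uniform over algorithms, so the result follows. ▲

Next we force a method to solve many such problems in sequence. Take independent copies $A_1,\dots,A_T$ of $A$. Let $y_1,\dots,y_T\in\mathbb R^m$ be disjoint blocks of coordinates of $x\in\mathbb R^n$. Fix a smooth non-increasing function $\chi$ that equals 1 on $(-\infty,-1/2]$ and 0 on $[-1/4,\infty)$. Define

$$a_0=-1,\qquad a_i=\frac{y_i^TA_iy_i}{1+\|y_i\|^2},\qquad f_i(x)=\frac{\|x\|^2}{20}+\sum_{j=1}^i\chi(a_{j-1})(a_j-2).$$

**Lemma 1: Chain of Saddles**

There is an absolute constant $C_0\ge1$ for which the following hold:

1. The Hessian of $f_T$ is $C_0$-Lipschitz, and $f_T(0)-\inf f_T\le4T$.
2. Every $(1/(40C_0),1)$-stationary point of $f_T$ has $a_i\le-1/2$ for all $i$.

**Proof**

The map $y\mapsto y/\sqrt{1+\|y\|^2}$ and its first three derivatives are bounded independently of the dimension. The same then holds for $a_i$, and $|a_i|\le2$. The third derivative of $f_T$ along a direction $s$ with blocks $s_i$ is at most a constant times $\sum_i\|s_i\|^3\le\|s\|^3$. Also $f_T\ge-4T$ and $f_T(0)\le0$. This proves part 1.

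For part 2, let $i$ be the first index with $a_i>-1/2$, and drop it from $a_i$, $y_i$, $A_i$. Put $p=1+\|y\|^2$. The gradient in block $i$ is

$$v=\phi\nabla a+\frac y{10},\qquad \nabla a=\frac2p(A-aI)y,$$

where $\phi=1+\chi'(a)(a_{i+1}-2)\ge1$, or $\phi=1$ if $i=T$. In particular, $v^Ty=2\phi a/p+\|y\|^2/10$. There are three cases.

- If $a\ge0$, then $\|v\|\ge\|y\|/10$.
- If $a<0$ and $p>5\phi$, then $\|y\|^2>4$. Hence $v^Ty\ge\|y\|^2/10-1/5\ge\|y\|^2/20$.
- If $a<0$ and $p\le5\phi$, then $v=(2\phi/p)(A-tI)y$ with $t=a-p/(20\phi)\in[-3/4,0]$. This number is at distance at least $1/4$ from the spectrum, so $\|v\|\ge\|y\|/10$.

A gradient of norm at most $1/(40C_0)$ therefore forces $\|y\|\le1/(2C_0)$. If we replace $y$ by zero, the Hessian block becomes $2A+I/10$, which has an eigenvalue at most $-1.9$. By part 1, the Hessian at $x$ has an eigenvalue at most $-1.4$. ▲

**Theorem 3: Lower Bound**

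There are absolute constants $c,C>0$ with the following property. Let $T_H\ge C$ and $n\ge T_H^2$. For any method making at most $c\,T_H\log n$ oracle calls, there is an $f$ satisfying assumptions 1 and 2 on which it returns an $(\epsilon,\gamma)$-stationary point with probability less than $1/3$.

**Proof**

Take $x_{(0)}=0$ and

$$f(x)=\frac{M\rho^3}{C_0}f_T(x/\rho),\qquad \rho=\frac{7C_0\gamma}M,\qquad T=\left\lfloor\frac{C_0\Delta}{4M\rho^3}\right\rfloor.$$

Then $T=\Theta(T_H)$ and $T\le T_H$. Both assumptions hold, and an $(\epsilon,\gamma)$-stationary point rescales to a point covered by part 2 of Lemma 1. We may therefore work with $f_T$. Choose $N=\lfloor n^{1/3}\rfloor$, so that $Tm\le n$ and $q=\Theta(\log n)$. Count the output as one more call.

*An idealized oracle.* Keep a counter $i$, initially 1. At each call, increase it by one if $i\le T$ and $a_i<0$. Then answer using $f_i$, where $f_{T+1}=f_T$.

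This answer agrees with that of $f_T$ unless $a_j<0$ for some $j$ exceeding the counter before the call. Such an $A_j$ is independent of the call. For $a_j<0$, the squared cosine between $y_j$ and a uniform random direction must exceed $1/3$, which has probability at most $2e^{-m/6}$. By a union bound, this never happens with probability $1-o(1)$. On that event, Lemma 1 shows that success requires the counter to reach $T+1$.

*Simulating one call.* Given $A_1,\dots,A_{i-1}$, a call to $f_i$ can be answered with three queries to $A=A_i$. First query $y=y_i$. The product $Ay$ determines the value and the gradient. Since

$$\nabla^2a=\frac2p\left(A-aI-y\nabla a^T-\nabla a\,y^T\right),$$

it also determines the Hessian, except for a term $\beta A$ in block $(i,i)$ with $\beta$ known. If $\beta=0$ we are done. Otherwise, for a known $z'$, block $i$ of $(H+zI)u$ lies in

$$\beta(A+z'I)u_i+\operatorname{span}\{y,Ay\}.$$

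Query $y$ and block $b_i$ of the right-hand side with the shift $z'$. This also gives $Hb$.

If $A+z'I$ is invertible, every solution and every null vector of the full system has

$$u_i\in(A+z'I)^{-1}\operatorname{span}\{b_i,y,Ay\}.$$

The queries determine this space and the action of $A$ on it, so they determine the answer. If $z'=-\mu_l$, an eigenvector for $\mu_l$ orthogonal to $y$ is a null vector of $H+zI$, and we report singularity. The remaining case $z'=\theta$ is part of the exceptional event of Theorem 2.

*Counting.* Put $q'=\lfloor q/3\rfloor-1$. Call stage $i$ *short* if the counter reaches $i$ and increases again within the next $q'$ calls. A short stage leads the simulation, within $q$ queries, either to a vector of negative curvature or to the shift $\theta$. By Theorem 2, this has probability at most $1/10$.

Finishing all stages within $q'T/2$ calls requires at least $T/2$ short stages. By Markov's inequality, this has probability at most $1/5$. The success probability, averaged over the $A_i$, is therefore at most $1/5+o(1)$. Some fixed choice of the $A_i$ gives the result. ▲

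# 4 Convergence

We now give the matching upper bound. In eq. (2), we accept any vector $d$ satisfying

$$\|(H+\lambda I)d-g\|\le10^{-3}\max\{\|g\|,\ \lambda\|d\|\}. \tag{10}$$

Such a vector exists even when $H+\lambda I$ is singular. For example, an exact solve with a uniform random shift within $10^{-3}\lambda$ of $\lambda$ supplies one almost surely. The iteration stops if $g=0$.

The key lemma is stated for Hölder Hessians, for later use in Section 5.1.

**Lemma 2: Descent Without Definiteness**

Suppose $\|H(x)-H(y)\|\le M_\nu\|x-y\|^\nu$ for all $x,y$ and some $\nu\in[0,1]$. If $g\neq0$ and

$$\sigma^{(1+\nu)/2}\|g\|^{(1-\nu)/2}\ge10^3M_\nu, \tag{11}$$

then every step given by eqs. (3) and (10) satisfies

$$F_\sigma(x-\eta d)\le F_\sigma(x)-\frac{\|g\|^{3/2}}{100\sqrt\sigma}. \tag{12}$$

**Proof**

Measure lengths in units of $\|g\|/\lambda$ and function values in units of $\|g\|^2/\lambda$. Then $\|g\|=\lambda=\sigma=1$, and eq. (11) becomes $M_\nu\le10^{-3}$. Put

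$$s=-\eta d,\qquad h=(1-\eta)g+\eta d.$$

By eq. (3), $0<\eta\le1$, $\|s\|\le3$, and $\|h\|\le4$.

For a quadratic objective and an exact solve, $h$ would be the new gradient. The change in $F_\sigma$ would then be

$$E=\tfrac12\langle g+h,s\rangle+\tfrac13\big(\|h\|^{3/2}-1\big).$$

We have $h+s=(1-\eta)g$ and

$$2\langle g+h,s\rangle=\|h+s\|^2-\|h\|^2+\|g\|^2-\|g-s\|^2.$$

This gives an identity in which the Hessian does not appear:

$$-E=\frac{\|g+\eta d\|^2-(1-\eta)^2}4+B(\|h\|),\qquad B(u)=\frac{u^2}4-\frac{u^{3/2}}3+\frac1{12}. \tag{13}$$

Since $B'(u)=(u-\sqrt u)/2$ and $B(1)=0$, the function $B$ is non-negative and decreases on $[0,1]$. We now take the cases of eq. (3) in order.

- In the first case $\|\eta d\|=3$, so $-E\ge(4-1)/4$.
- In the second, $h=(g+d)/2$ has norm below $1/6$. Thus $g+\eta d=g/2+h$ has norm above $1/3$, and
$$-E\ge\tfrac14\left(\tfrac19-\tfrac14\right)+B\left(\tfrac16\right)=\tfrac1{18}\left(1-\tfrac1{\sqrt6}\right)>\tfrac1{36}.$$
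- In the third, $-E\ge\|g+d\|^2/4\ge1/36$.

It remains to bound the errors. The residual $e=(H+I)d-g$ satisfies $\|\eta e\|\le0.003$, and $g+Hs=h-\eta e$. The Taylor remainders of the gradient and of the function are at most

$$\frac{3^{1+\nu}M_\nu}{1+\nu}\qquad\text{and}\qquad\frac{3^{2+\nu}M_\nu}{(1+\nu)(2+\nu)}.$$

Both are at most $0.0045$. Hence

$$\|g(x+s)-h\|\le0.0075,\qquad f(x+s)-f(x)\le\tfrac12\langle g+h,s\rangle+0.009.$$

The gradient error raises $\frac13\|h\|^{3/2}$ by at most $\frac12\sqrt{4.01}\cdot0.0075<0.008$. The true change in $F_\sigma$ is therefore at most $-1/36+0.017<-1/100$. ▲

**Theorem 4: Global Convergence**

Under assumptions 1 and 2 with $\sigma\ge10^3M$, the iteration given by eqs. (2), (3) and (10) satisfies

$$\sum_{k\ge0}\|g_{(k)}\|^{3/2}\le100\sqrt\sigma\,\Delta+34\|g_{(0)}\|^{3/2}.$$

In particular $g_{(k)}\to0$, and the number of iterates with $\|g_{(k)}\|>\epsilon$ is at most $\epsilon^{-3/2}$ times the right-hand side.

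**Proof**

Apply Lemma 2 with $\nu=1$, sum eq. (12), and use $F_\sigma\ge f_*$. ▲

When $\Delta$ is known, one extra solve removes the dependence on $g_{(0)}$. For the rest of this section, set $\sigma=10^3M$ and $\ell=(\Delta/M)^{1/3}$.

**Lemma 3: Initialization**

1. If $f(x)-f_*\le2\Delta$, then $H(x)\succ-5M\ell I$.
2. If $d=(H_{(0)}+5M\ell I)^{-1}g_{(0)}$, then $F_\sigma(x_{(0)}-d)-f_*\le2\Delta$.

**Proof**

Let $\mu$ be an eigenvalue of $H(x)$. Take a step $s$ of length $\ell$ along its eigenvector, with $g^Ts\le0$. Equation (6) gives $-2\Delta\le\mu\ell^2/2+\Delta/6$, so $\mu\ge-13M\ell/3$.

Part 1 implies $g_{(0)}^Td\ge0$. For $\alpha\in[0,1]$, eq. (6) then yields

$$f(x_{(0)}-\alpha d)-f(x_{(0)})\le-\tfrac52M\ell\|\alpha d\|^2+\tfrac M6\|\alpha d\|^3.$$

If $\|d\|\ge\ell$, choosing $\|\alpha d\|=\ell$ would lower $f$ by more than $\Delta$. So $\|d\|<\ell$, and the full step does not raise $f$. The new gradient has norm at most $5.5M\ell^2$, which contributes less than $\Delta$ to $F_\sigma$. ▲

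## 4.1 Second-Order Convergence

Like Newton's method, eq. (2) can converge to a saddle. We escape by inverse iteration from a random start, analyzed as for the power method [Kuczyński and Woźniakowski, 1992]. The shifts are tried in increasing order, so that a long search is paid for by a large decrease.

**Algorithm 1:** Shifted Newton with Saddle Escape

*Data:* $x_{(0)}$, $M$, $\Delta$, $\epsilon$, $\gamma$, and a failure probability $\delta\in(0,1/2)$. Set $J=\lceil7\log(21T_H\sqrt n/\delta)\rceil$.

1. Take the step of Lemma 3.
2. Apply eq. (2) until $\|g\|\le\epsilon$.
3. For $\tau=\gamma,2\gamma,4\gamma,\dots$ with $\tau\le5M\ell$, draw a uniform $z\in[1.4\tau,1.6\tau]$ and a uniform unit vector $u$. Repeat the following $J$ times:
   - Compute $u'=(H+zI)^{-1}u$ and set $u\leftarrow u'/\|u'\|$.
   - If $\|u'\|\ge1/(0.7\tau)$, move by $s=\pm(\tau/M)u$ with $g^Ts\le0$, and go to line 2.
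4. Return the current point.

**Theorem 5: Second-Order Convergence**

Under assumptions 1 and 2 with $T_H\ge1$, algorithm 1 almost surely stops after

$$\mathcal O\big(T_g+T_H\log(nT_H/\delta)\big)$$

oracle calls, made at $\mathcal O(T_g)$ distinct points. Its output is $(\epsilon,\gamma)$-stationary with probability at least $1-\delta$.

**Proof**

The matrices in line 3 are almost surely invertible. At an escape step we have $\|(H+zI)u\|\le0.7\tau$, so

$$u^THu\le-0.7\tau,\qquad \|Hu\|\le2.3\tau.$$

Since $\epsilon\le\tau^2/M$, eq. (6) bounds the new gradient by $3.8\tau^2/M$. The change in $F_\sigma$ is thus at most

$$\left(-0.35+\frac16+\frac{3.8^{3/2}}{3\sqrt{1000}}\right)\frac{\tau^3}{M^2}\le-\frac{\tau^3}{10M^2}.$$

Every step after line 1 lowers $F_\sigma$, and by Lemma 3 the total decrease is at most $2\Delta$. By Lemma 2, line 2 takes $\mathcal O(T_g)$ steps in total.

If the escapes occur at $\tau=2^{j_1}\gamma,2^{j_2}\gamma,\dots$, then $\sum_i8^{j_i}\le20T_H$. An escape at level $j$ costs at most $(j+1)J\le8^jJ$ solves. The final search has $\mathcal O(1+\log T_H)$ levels, because $M\ell=\gamma T_H^{1/3}$. This proves the counts, and shows that there are at most $21T_H$ searches.

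Suppose a search begins at a point whose Hessian has an eigenvalue $\mu<-\gamma$, with unit eigenvector $v$. By Lemma 3, some level has $\mu\in[-2\tau,-\tau]$, and there $|\mu+z|\le0.6\tau$. If that level starts from $u_0$ and produces no escape, then

$$(0.6\tau)^{-J}|v^Tu_0|\le\|(H+zI)^{-J}u_0\|<(0.7\tau)^{-J}.$$

This requires $|v^Tu_0|<(6/7)^J$, which has probability at most $\sqrt n\,(6/7)^J\le\delta/(21T_H)$. A union bound over the searches completes the proof. ▲

**Theorem 6: Optimal Number of Solves**

Let $T_H$ exceed an absolute constant, and let $n\ge T_g^3$. Consider methods that return an $(\epsilon,\gamma)$-stationary point with probability at least $2/3$ for every $f$ satisfying assumptions 1 and 2. The least number of oracle calls that such a method needs is

$$\Theta(T_g+T_H\log n).$$

If only $\|g\|\le\epsilon$ is required, the number is $\Theta(T_g)$.

**Proof**

The upper bounds follow from Theorems 4 and 5 and Lemma 3. Theorem 3 gives the lower bound $\Omega(T_H\log n)$.

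[Carmon et al., 2020] prove that a randomized method with access to all derivatives needs $\Omega(T_g)$ evaluations to reach $\|g\|\le\epsilon$ with probability $1/2$. Their result holds once the dimension exceeds a constant times $T_g^2\log T_g$. Their oracle can simulate ours, so the bound applies here. ▲

## 4.2 Convex and Local Convergence

Suppose the solves are exact. If $f$ is convex, then $\lambda\|d\|\le\|g\|$ and $g^Td\ge0$, so eq. (3) always returns $\eta=1$. The iterates are then those of [Mishchenko, 2023], who proves $f(x_{(k)})-f_*=\mathcal O(1/k^2)$ when the initial sub-level set is bounded.

Near any critical point with an invertible Hessian, $\|d\|=\mathcal O(\|g\|)$ and $\lambda$ is small. Again $\eta=1$, and eq. (6) gives the super-linear rate

$$\|g_{(k+1)}\|\le\lambda_{(k)}\|d_{(k)}\|+\tfrac M2\|d_{(k)}\|^2=\mathcal O\big(\|g_{(k)}\|^{3/2}\big).$$

# 5 Efficient Computation

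Equation (10) asks for three digits of relative accuracy, whatever the target $\epsilon$. Any solver and any preconditioner may be used. The condition also admits an exact solve with an approximate Hessian that lies within $10^{-3}\lambda$ of the true one.

R-SFN requires positive quadrature weights so that its update is a descent direction. We now show that this requirement has a cost even on convex quadratics. The proof uses an integral inequality of [Newman, 1964].

**Theorem 7: Cost of Positive Quadrature**

Let $\kappa>1$, $0<\epsilon\le1/4$, and $n\ge\log\kappa\,\log(1/\epsilon)$. Let $f$ be the quadratic with

$$H=\operatorname{diag}(\kappa^{1/n},\kappa^{2/n},\dots,\kappa),\qquad g_{(0)}=n^{-1/2}(1,\dots,1)^T.$$

Suppose $x_{(k+1)}=x_{(k)}-\varphi_k(H)g_{(k)}$, where each $\varphi_k$ is a rational function that is finite and non-negative on $\mathbb R$. If $\|g_{(K)}\|\le\epsilon$, then

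$$D:=\sum_{k<K}(1+\deg\varphi_k)\ge\tfrac1{30}\log\kappa\,\log(1/\epsilon).$$

**Proof**

We have $g_{(K)}=R(H)g_{(0)}$, where $R(t)=\prod_k(1-t\varphi_k(t))$. This function has degree at most $D$. It satisfies $R(0)=1$ and $R(-t)\ge1$ for $t\ge0$.

For every $z\in\mathbb C$,

$$\int_0^\infty\left|\log\left|\frac{t-z}{t+z}\right|\right|\frac{dt}t\le\frac{\pi^2}2.$$

Indeed, for fixed $|z|>0$ the integrand is largest when $z$ is real, and the integral is then $4\sum_{j\ge0}(2j+1)^{-2}$. Summing over the zeros and poles of $R$ gives

$$\int_0^\infty\big|\log|R(t)/R(-t)|\big|\,\frac{dt}t\le\pi^2D.$$

The set $\{t>0:R(t)^2\le\epsilon\}$ therefore has logarithmic length at most $2\pi^2D/\log(1/\epsilon)$. It has at most $2D$ components, since each begins at a root of $R^2=\epsilon$. By Markov's inequality, it contains at least $3n/4$ of the eigenvalues. These have logarithmic spacing $(\log\kappa)/n$, so

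$$\frac{3n}4\le2D+\frac{2\pi^2Dn}{\log\kappa\,\log(1/\epsilon)}.$$

The assumption on $n$ now gives the claim. ▲

Each quadrature node of R-SFN adds at most 2 to the degree. On this family, the total number of nodes used by the noise-free iteration is therefore unbounded as $\kappa\to\infty$. This holds even if nodes, weights and step-sizes are chosen with full knowledge of $H$. In contrast, $\|g_{(0)}\|=1$ and the optimality gap is at most $1/2$, so the bound of Theorem 4 does not depend on $\kappa$.

## 5.1 Line Search

Equation (12) can be tested directly, which removes the need to know the smoothness.

**Algorithm 2:** Regularization Line Search

Start from any $\sigma=\sigma_0>0$ and repeat the following. Compute a trial step from eqs. (2), (3) and (10). Accept it if eq. (12) holds, and otherwise replace $\sigma$ by $4\sigma$.

**Theorem 8: Unknown Smoothness**

Suppose $f$ is bounded below and its Hessian satisfies the Hölder condition of Lemma 2. Define

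$$\bar\sigma=\max\left\{\sigma_0,\ 4(10^3M_\nu)^{\frac2{1+\nu}}\epsilon^{-\frac{1-\nu}{1+\nu}}\right\}.$$

Algorithm 2 reaches $\|g\|\le\epsilon$ after at most

$$100\sqrt{\bar\sigma}\,\big(F_{\sigma_0}(x_{(0)})-f_*\big)\,\epsilon^{-3/2}+\log_4(\bar\sigma/\sigma_0)=\mathcal O\big(\epsilon^{-\frac{2+\nu}{1+\nu}}\big)$$

solves.

**Proof**

While $\|g\|>\epsilon$, Lemma 2 rules out a rejection when $\sigma\ge\bar\sigma/4$. Thus $\sigma\le\bar\sigma$, which bounds the number of rejections. Increasing $\sigma$ never increases $F_\sigma$, so eq. (12) can be summed over the accepted steps. ▲

For $\nu\in(0,1]$, this exponent matches the lower bound of [Cartis et al., 2017] for a broad class of second-order methods.

# 6 Discussion

Hessian modification has served two purposes: making Newton's method globally efficient, and keeping it away from saddles. Our results separate them. The first is achieved by a scalar step-size, at one solve per iteration. The second costs $\Theta(\log n)$ solves per saddle in the worst case, and no choice of shifts or quadrature rule lowers that cost.

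These statements count solves and Hessian-vector products, not arithmetic operations. A dense factorization reveals more than a solve, and Theorem 3 does not apply to methods that inspect the factors. The initialization and escape steps assume exact solves and known $M$ and $\Delta$. We have not optimized the constants, and we report no numerical experiments. We also do not know the optimal number of solves when the third derivative is Lipschitz.
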